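# Second-Order Limit Laws of the Distortion in Binary Joint Source-Channel Coding with Bandwidth Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of uniform bits over a binary symmetric channel with crossover probability $\delta$, under Hamming distortion, with $\rho\neq1$ channel uses per bit and a Shannon limit $D\in(0,1/2)$. We determine every limit law that the distortion of a sequence of codes can have on the scale $n^{-1/2}$. After normalization, a measure $\mu$ occurs if and only if $\int d\mu/\Phi\le1$, where $\Phi$ is the standard normal distribution function. Some probability therefore always escapes this scale. When the integral equals one, the escaping probability lies at distortion at least $D+\delta(1-2D)$, and this value is attained for $\rho>1$. In particular, for $\rho>1$, the least asymptotic expected distortion of codes that achieve the dispersion at excess-distortion probability $\epsilon$ is exactly $D+\epsilon\delta(1-2D)$. Likewise, the least asymptotic bit error rate of channel codes that achieve the dispersion of this channel at block error probability $\epsilon$ is $\epsilon\delta$.

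## I. Introduction

The distortion produced by a joint source-channel coding (JSCC) scheme is a random variable. Finite-blocklength theory usually retains one number from its distribution: either its mean or the probability that it exceeds a threshold. This work asks which distributions a single code can produce.

We consider the binary symmetric problem. An encoder maps $m$ uniform bits to $n\approx\rho m$ inputs of a $\mathrm{BSC}(\delta)$, and the decoder is judged by the fraction of bits it gets wrong. Let $D$ be the Shannon limit of this fraction.

For a threshold within $O(n^{-1/2})$ of $D$, the least excess-distortion probability converges to a Gaussian tail [2], [3]. This result allows a different code for each threshold. When $\rho=1$, uncoded transmission serves all thresholds at once, and its fluctuations cancel in the mean. For $\rho>1$, Kochman, Ordentlich and Polyanskiy [1] proved that the expected distortion exceeds $D$ by $\Omega(n^{-1/2})$. They treat a favorable and an unfavorable noise weight as two users of a broadcast channel, and show that serving both has a cost of order $n^{-1/2}$. They also ask whether every good scheme suffers from the threshold effect of digital schemes.

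We determine how far this conflict between noise weights goes. For $\rho\ne1$ and $0<D<1/2$, we show that on the scale $n^{-1/2}$ no code improves on choosing a design point at random and using separation. A code that gives nothing away on this scale fails by a constant once the noise passes its design point. For $\rho>1$ we find the least possible constant: the best the decoder can do is to read the quantized source from systematic channel bits, without correcting any errors.

The main tool is an outer bound for the JSCC broadcast problem that keeps its full strength when the two channels are arbitrarily close. The bounds of [1], [5], [6], [7] attach auxiliary variables to the source. A related broadcast argument gives a strict second-order gap in [8]. We attach the auxiliary variable to the weak user's reconstruction instead.

Two other works are close to ours. Peleg, Sanderovich and Shamai [9] showed that the *code* bits of a capacity-achieving code receive no extrinsic information beyond the threshold. Lemma 2 is a local version of their result, and our task is to pass from code bits to source bits under an arbitrary encoder. Roozbehani and Polyanskiy [10] proved two-point converses on the erasure channel for encoders assumed to be systematic. Our constructions use standard ingredients; see [7], [11] for systematic lossy schemes.

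Section II states the results. Section III proves a structural theorem on codes that meet the Shannon limit, and Section IV proves the broadcast bound. Section V derives the converses. Section VI treats channel codes, and Section VII discusses what is left undetermined. The constructions and the proofs of the corollaries are in the appendices.

## II. Main Results and Main Technical Contribution

Logarithms are natural, and binary vectors are added modulo 2. We write $w_H$ and $d_H$ for Hamming weight and distance, $h_b$ for binary entropy, and $\mathrm{KL}$ for relative entropy. Let
$$C(p)=\log2-h_b(p),\qquad L(p)=\log\frac{1-p}{p},\qquad a*b=a(1-b)+b(1-a).$$
The law of an i.i.d. $\mathrm{Ber}(p)$ vector is $B_p$, with the length understood from context. Throughout, $0<\delta<1/2$ and $v=L(\delta)\sqrt{\delta(1-\delta)}$.

A code is a pair of maps $\mathcal E:\{0,1\}^m\to\{0,1\}^n$ and $\mathcal D:\{0,1\}^n\to\{0,1\}^m$. With $S$ uniform and $Z\sim B_\delta$ independent of $S$, put
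$$X=\mathcal E(S),\qquad Y=X+Z,\qquad \hat S=\mathcal D(Y),\qquad N=\frac{w_H(Z)-n\delta}{\sqrt{n\delta(1-\delta)}} .$$

**Definition 1.** Fix $\rho$ with $0<\rho C(\delta)<\log2$. Let $m=\lfloor n/\rho\rfloor$, and let $D\in(0,1/2)$ solve $C(D)=\rho C(\delta)$. The *normalized distortion* of a code is
$$A=\frac{L(D)\,\big(d_H(S,\hat S)-mD\big)}{v\sqrt n}.$$
A sequence of codes with $n\to\infty$ has *profile* $\mu$, a measure on $\mathbb R$, if $\Pr[A\le x]\to\mu((-\infty,x])$ for every $x$ that is not an atom of $\mu$. Its *escaping probability* is $\epsilon(\mu)=1-\mu(\mathbb R)$.

**Theorem 1.** In the setting of Definition 1, let $\rho\ne1$. A measure $\mu$ on $\mathbb R$ is the profile of some sequence of codes if and only if
$$\int_{\mathbb R}\frac{\mu(dx)}{\Phi(x)}\le1. \tag{1}$$

Since $\Phi<1$, every profile has $\epsilon(\mu)>0$. The next theorem locates the escaping probability on the boundary of the region (1).

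**Theorem 2.** Consider the setting of Definition 1.

(a) Let $\rho\neq1$, and let a sequence of codes have a profile $\mu$ that satisfies (1) with equality. Then, for all decoders $\mathcal D'$ used with the same encoders and all $\eta>0$,
$$\liminf_{n\to\infty}\Pr\Big[\tfrac1m d_H(S,\mathcal D'(Y))>D*\delta-\eta\Big]\ge\epsilon(\mu).$$

(b) Let $\rho>1$. Every $\mu$ satisfying (1) is the profile of codes for which $\frac1md_H(S,\hat S)$ converges in law to a variable equal to $D*\delta$ with probability $\epsilon(\mu)$, and to $D$ otherwise.

For $0<\epsilon<1$, we say that codes *achieve the dispersion at $\epsilon$* if
$$\Pr[A>\Phi^{-1}(1-\epsilon)+o(1)]\le\epsilon+o(1).$$
This is second-order optimality in the sense of [2], [3].

**Corollary 1.** In the setting of Definition 1 with $\rho\ne1$, codes that achieve the dispersion at $\epsilon$ have as their profile a single atom of mass $1-\epsilon$ at $\Phi^{-1}(1-\epsilon)$. Under any decoder, their expected distortion is at least
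$$D+\epsilon\delta(1-2D)-o(1).$$
For $\rho>1$ this bound is attained.

**Corollary 2.** In the setting of Definition 1 with $\rho\neq1$, let $\epsilon_n^*(d)$ be the minimum of $\Pr[d_H(S,\hat S)>md]$ over all codes. Then
$$\lim_{n\to\infty}\ \min_{\mathcal E,\mathcal D}\ \max_d\Big(\Pr[d_H(S,\hat S)>md]-\epsilon_n^*(d)\Big)=\frac1e .$$

### A. The Forward and Backward Laws

The two technical theorems below assume only that $D$ and $\delta$ are fixed and that
$$mC(D)=nC(\delta)+o(n). \tag{2}$$
A code defines two laws for the pair $(S,Y)$:
$$P(s,y)=2^{-m}B_\delta(y+\mathcal E(s)),\qquad Q(s,y)=2^{-n}B_D(s+\mathcal D(y)).$$
The forward law $P$ is the true one. Under the backward law $Q$, the channel output is uniform and the source is generated by the optimal backward test channel. The equality $P=Q$ expresses the matching conditions of [4].

Define the *slack* $\Lambda=\log\big(P(S,Y)/Q(S,Y)\big)$. In the setting of Definition 1, substitution gives
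$$\Lambda=v\sqrt n\,(A-N)+O(1). \tag{3}$$
We will repeatedly use the fact that, for $U\sim p$ and any probability mass function $q$,
$$\Pr\big[p(U)\le e^{-u}q(U)\big]\le e^{-u}. \tag{4}$$
By (3) and (4), $A\ge N-o(1)$ with probability tending to one. This is the usual dispersion converse. It also shows that every sequence of codes has a subsequence with a profile.

**Theorem 3.** Let $0<D<1/2$ with $D\ne\delta$, and assume (2). Suppose that laws $\tilde P$ of $(S,Y)$ satisfy
$$\mathrm{KL}(\tilde P\|P)+\mathrm{KL}(\tilde P\|Q)=o(n).$$
Then there are maps $\psi$ and $\phi$ such that, under $\tilde P$,
$$\mathbb E\,d_H(\hat S,\psi(S))=o(n),\qquad \mathbb E\,d_H(X,\phi(Y))=o(n).$$

From the second conclusion we will construct a variable $K$, independent of the noise, such that $N\le K\le A$ in the limit whenever $A$ is finite. Inequality (1) follows by averaging over $N$.

### B. Sending the Source to Two Nearly Identical Receivers

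Add a second receiver that observes $Y'=Y+T$, where $T\sim B_t$ is independent of $(S,Z)$. The slack still refers to the first receiver. We allow $D=0$, in which case $\Lambda=+\infty$ when $\hat S\ne S$.

**Theorem 4.** Let $0\le D<1/2$ with $D\neq\delta$, and assume (2). For every $\eta>0$ there is $c>0$ such that, for all large $n$, all $0<t\le1/2$ and all $\mathcal E,\mathcal D,\mathcal D'$,
$$\Pr\Big[\Lambda\le cnt,\ \ \tfrac1md_H(S,\mathcal D'(Y'))\le D*\delta*t-\eta\Big]\le e^{-cnt}.$$

For comparison, when $t$ is fixed and the first receiver is optimal, [1, Corollary 3] bounds the second receiver's distortion below by $D*t$. That bound returns to $D$ as $t\to0$, whereas $D*\delta*t$ does not. Uniformity in $t$ is essential here, because Theorem 2 uses $t$ of order $n^{-1/2}$.

## III. The Structure of Codes That Meet the Shannon Limit

### A. Preliminaries

**Lemma 1.** Let $R\in\{0,1\}^k$ and $U$ be jointly distributed, and let $0<p<1/2$. For an estimate $\hat R$ that is a function of $U$, put
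$$e(\hat R)=\mathbb E\,\mathrm{KL}(P_{R+\hat R|U}\|B_p)=kh_b(p)-H(R|U)+L(p)\big(\mathbb E\,d_H(R,\hat R)-kp\big).$$
Then, for any two such estimates,

(a) $\ 2\sum_j\mathbb E\big(\Pr[R_j\ne\hat R_j|U]-p\big)^2\le e(\hat R)$;

(b) $\ (1-2p)^2\,\mathbb E\,d_H(\hat R,\hat R')\le e(\hat R)+e(\hat R')$.

*Proof.* Divergence from a product law is at least the sum of the marginal divergences, so (a) follows from Pinsker's inequality. Where $\hat R_j\ne\hat R'_j$, the two conditional error probabilities are $q$ and $1-q$ for some $q$. Since $2(q-p)^2+2(1-q-p)^2\ge(1-2p)^2$, part (b) follows from (a). ∎

We use two published results.

*Marton's coupling* [12]. A vector $Z\in\{0,1\}^n$ can be coupled with $Z^0\sim B_\delta$ so that $\mathbb E\,d_H(Z,Z^0)\le\sqrt{n\,\mathrm{KL}(P_Z\|B_\delta)}$.

*Majority is Stablest* [13, Theorem 4.4]. Let $F:\{0,1\}^n\to\{0,1\}$ have mean $\Phi(a)$ under $B_\delta$, and let $\iota=\max_i\mathbb E\,\mathrm{Var}_{z_i}F$ be its largest influence. Obtain $Z^1$ from $Z^0\sim B_\delta$ by resampling each coordinate independently with probability $\tau\in(0,1)$. Then
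$$\mathbb E[F(Z^0)F(Z^1)]\le\Gamma_{1-\tau}(a)+\beta(\iota).$$
Here $\Gamma_r(a)$ is the probability that two standard normals with correlation $r$ are both at most $a$. The function $\beta\le 1$ depends only on $(\delta,\tau)$, and $\beta(\iota)\to0$ as $\iota\to0$.

Since $\Gamma_1(a)=\Phi(a)$ and $\partial_r\Gamma_r(a)=e^{-a^2/(1+r)}/(2\pi\sqrt{1-r^2})$, this gives
$$\Pr[F(Z^0)\ne F(Z^1)]\ge\frac{\sqrt{2\tau}}{\pi}\,e^{-a^2}-2\beta(\iota). \tag{5}$$

### B. Proof of Theorem 3

Exchanging $(S,\mathcal E,m,\delta)$ with $(Y,\mathcal D,n,D)$ exchanges $P$ with $Q$, and exchanges the two conclusions. We may therefore assume $D<\delta$.

We work under $\tilde P$, with $Z=X+Y$. The chain rule for the two divergences and Lemma 1(a) give $H(S)=m\log2-o(n)$ and
$$\begin{aligned}\mathbb E\,d_H(S,\hat S)&=mD+o(n), & H(S|Y)&=mh_b(D)+o(n),\\ \mathbb E\,d_H(Y,X)&=n\delta+o(n), & H(Y|S)&=nh_b(\delta)+o(n).\end{aligned} \tag{6}$$

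*Step 1: Restoring memoryless noise.* Apply Marton's coupling conditionally on $S$. It gives $Z^0\sim B_\delta$, independent of $S$, with $\mathbb E\,d_H(Z,Z^0)=o(n)$. Put $Y^0=X+Z^0$. For a suitable $\gamma\to0$, the list
$$\{\mathcal D(y):d_H(y,Y^0)\le\gamma n\}$$
contains $\hat S$ with probability tending to one. It has at most $e^{nh_b(\gamma)}$ elements.

Let $V$ consist of $b$ independent uniform source positions and the values of $S$ at them, where $1+nh_b(\gamma)\ll b\ll n$. Let $\tilde S=\tilde S(Y^0,V)$ be the list element that best fits this sample. By Hoeffding's inequality and a union bound, the sample estimates the per-letter distortion of every list element to within $o(1)$, with probability tending to one. Also, $I(S;Y^0,V)\le nC(\delta)+b\log2$. Hence
$$\mathbb E\,d_H(S,\tilde S)\le mD+o(n),\qquad H(S|Y^0,V)\ge mh_b(D)-o(n). \tag{7}$$

Let $J$ be an independent uniform source position. Consider the random Boolean function $F(z)=\tilde S_J(X+z,V)$. It is determined by $(S,V,J)$, and so is independent of $Z^0$.

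*Step 2: $F$ has small influences.* Given $V$ and $j$, call an output $y$ *bad* if
$$\Pr[S_j\ne\tilde S_j(y,V)\,|\,Y^0=y,V]\ge\delta .$$
Since $\delta>D$, Lemma 1(a) and (7) show that $Y^0$ is bad for $(V,J)$ with probability $o(1)$.

Flipping one bit of $y$ multiplies each likelihood by $e^{\pm L(\delta)}$. It therefore changes the posterior odds of $S_j$ by a factor of at most $e^{2L(\delta)}$. If $\tilde S_j$ differed at two neighboring outputs and neither were bad, the odds would change by more than this factor. So at least one of the two is bad.

Let $e_i$ be the $i$th unit vector. Conditionally on $(S,V,J)$, for every $i$,
$$\mathbb E\,\mathrm{Var}_{z_i}F=\delta(1-\delta)\Pr[F(Z^0)\ne F(Z^0+e_i)]\le\delta(1-\delta)\Big(1+\frac{1-\delta}\delta\Big)\Pr[Y^0\text{ is bad}].$$
Thus the largest influence of $F$ tends to zero in probability.

*Step 3: $F$ is nearly constant.* Fix $\tau$, and let $Y^1=X+Z^1$ with $Z^1$ as in (5). Revealing the set of resampled coordinates shows that $I(S;Y^1|Y^0,V)\le\tau n\log2$. Apply Lemma 1(b), with $U=(Y^0,Y^1,V)$, to the estimates $\tilde S(Y^0,V)$ and $\tilde S(Y^1,V)$. By (7),
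$$(1-2D)^2\,m\Pr[F(Z^0)\ne F(Z^1)]\le2\tau n\log2+o(n).$$

Write $\Phi(a)$ for the random mean of $F$. Comparison with (5) gives $\limsup_n\mathbb E\,e^{-a^2}=O(\sqrt\tau)$. Since $\tau$ is arbitrary, $|a|\to\infty$ in probability. Taking the likelier value of each coordinate of $\tilde S$ given $(S,V)$, we obtain $\bar S(S,V)$ with $\mathbb E\,d_H(\tilde S,\bar S)=o(n)$.

*Step 4: The map $\psi$.* We have $H(Y|Y^0)=o(n)$, so (7) gives $H(S|Y,Y^0,V)\ge mh_b(D)-o(n)$. Lemma 1(b), with $U=(Y,Y^0,V)$, yields $\mathbb E\,d_H(\hat S,\tilde S)=o(n)$. Hence $\mathbb E\,d_H(\hat S,\bar S)=o(n)$. The sample positions are independent of $(S,Y)$, and fixing them at their best value turns $\bar S$ into the required $\psi(S)$.

*Step 5: The map $\phi$.* Let $S^\circ$ be a conditionally independent copy of $S$ given $Y$, and put $X^\circ=\mathcal E(S^\circ)$. The triangle inequality through $\hat S$ gives $\mathbb E\,d_H(S^\circ,\psi(S))\le mD+o(n)$. Therefore $H(S^\circ|S)\le mh_b(D)+o(n)$, and by (6),
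$$I(Y;S^\circ|S)=H(S^\circ|S)-H(S^\circ|Y)=o(n).$$
It follows that $H(Y|S,S^\circ)\ge nh_b(\delta)-o(n)$.

Both $X$ and $X^\circ$ are estimates of $Y$ with $n\delta+o(n)$ expected errors. Lemma 1(b), with $U=(S,S^\circ)$ and $p=\delta$, gives $\mathbb E\,d_H(X,X^\circ)=o(n)$. Take $\phi(y)$ to minimize $\mathbb E[d_H(X,\cdot)|Y=y]$. ∎

## IV. Outer Bound for the Binary JSCC Broadcast Problem

Write $\delta'=\delta*t$, $\theta=1-2\delta'$ and $Z'=Z+T$. Extend both $P$ and $Q$ to $(S,Y,T)$ by letting $T\sim B_t$ be independent of $(S,Y)$.

In this section, expectations and information quantities refer to a third law $\tilde P$ of $(S,Y,T)$. The quantity
$$\xi=\sum_{i=1}^n\xi_i,\qquad \xi_i=\mathbb E\,\big|\Pr[Z_i'=1|Y']-\delta'\big|,$$
measures how well the second receiver can locate channel errors.

### A. Two Channel Lemmas

**Lemma 2.** If $\mathrm{KL}(\tilde P\|P)+\mathrm{KL}(\tilde P\|Q)=o(nt)$, then $\xi=o(n)$.

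*Proof.* Under $P$ and given $(S,Z')$, the bits $T_i$ are independent with means $q(Z_i')$, where
$$q(1)=\frac{t(1-\delta)}{\delta'},\qquad q(0)=\frac{t\delta}{1-\delta'}.$$
Both means are at most $t/\delta$. Moreover, $q(z)-t=\alpha(z-\delta')$, where
$$\alpha=t\,\frac{1-\delta-\delta'}{\delta'(1-\delta')}\ge2t(1-2\delta).$$
Under $Q$, the vector $Y$ is uniform, so $T$ is independent of $Y'$.

Let $u_i(Y')$ be the sign of $\tilde P[Z_i'=1|Y']-\delta'$. A centered $\mathrm{Ber}(q)$ variable has log-moment generating function at most $q\lambda^2$ for $|\lambda|\le1$. For $0<\lambda\le1$, the variational formula for divergence therefore gives
$$\begin{aligned}\lambda\,\mathbb E\sum_iu_i\,(T_i-t)&\le\mathrm{KL}(\tilde P\|Q)+\lambda^2nt,\\ \lambda\,\mathbb E\sum_iu_i\,(q(Z'_i)-T_i)&\le\mathrm{KL}(\tilde P\|P)+\lambda^2nt/\delta .\end{aligned}$$
The second line uses that $Y'$ is a function of $(S,Z')$. The left sides add up to $\lambda\alpha\xi$. Divide by $\lambda\alpha n$, let $n\to\infty$, and then let $\lambda\to0$. ∎

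For an i.i.d. uniform input, the reverse channel from $Y'$ to $X$ contracts mutual information by $\theta^2$ [14]. The next lemma extends this to any code for which $\xi$ is small.

**Lemma 3.** If $W-Y'-S$ is a Markov chain, then
$$I(W;S)\le\theta^2I(W;Y')+\mathrm{KL}(\tilde P\|P)+\xi/\delta'.$$

*Proof.* Put $U_i=(W,Y'_1,\dots,Y'_{i-1})$. We have $\mathbb E\,\mathrm{KL}(\tilde P_{Z'|S}\|B_{\delta'})\le\mathrm{KL}(\tilde P\|P)$. By the chain rule and convexity,
$$\begin{aligned}I(W;Y'|S)+\mathrm{KL}(\tilde P\|P)&\ge\mathbb E\,\mathrm{KL}(\tilde P_{Z'|S,W}\|B_{\delta'})\\&\ge\sum_i\Big(\mathbb E[-\log B_{\delta'}(Z_i')]-H(Y_i'|X_i,U_i)\Big)\\&\ge\sum_i\Big(H(X_i|Y_i',U_i)-H(Y_i'|X_i,U_i)\Big)\\&=\sum_i\Big(H(X_i|U_i)-H(Y'_i|U_i)\Big).\end{aligned} \tag{8}$$
The third line uses $\mathbb E[-\log B_{\delta'}(Z_i')]\ge H(Z_i')\ge H(X_i|Y'_i,U_i)$.

Let $b_i=\Pr[Y_i'=1|U_i]$. By the Markov property, $\Pr[X_i=1|U_i]$ is the conditional mean of $\Pr[X_i=1|Y']$ given $U_i$. Hence
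$$\mathbb E\,\big|\Pr[X_i=1|U_i]-b_i*\delta'\big|\le\xi_i .$$
Concavity gives $h_b(p)\ge h_b(q)-|p-q|/\delta'$ for all $p\in[0,1]$ and $q\in[\delta',1-\delta']$. Also $C(b*\delta')\le\theta^2C(b)$, because
$$C\Big(\frac{1-x}2\Big)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
The $i$th term in the last line of (8) is thus at least $(1-\theta^2)\,\mathbb E\,C(b_i)-\xi_i/\delta'$.

Finally, $\sum_i\mathbb E\,C(b_i)=n\log2-H(Y'|W)\ge I(W;Y')$, and $I(W;S)=I(W;Y')-I(W;Y'|S)$. ∎

### B. Proof of Theorem 4

Suppose the theorem fails for some $\eta$. Then, along a sequence $n\to\infty$, there are $c\to0$, values of $t$, and codes for which the event in the theorem has probability greater than $e^{-cnt}$. Let $\tilde P$ be $P$ conditioned on this event. Then
$$\mathrm{KL}(\tilde P\|P)\le cnt,\qquad \mathrm{KL}(\tilde P\|Q)=\mathrm{KL}(\tilde P\|P)+\mathbb E\Lambda\le2cnt.$$
Lemma 2 gives $\xi=o(n)$. If $D>0$, Theorem 3 gives $\psi$ with $\mathbb E\,d_H(\hat S,\psi(S))=o(n)$. If $D=0$, then $\hat S=S$ under $\tilde P$, and we take $\psi$ to be the identity.

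Let $\sigma$, $f$ and $g$ be the $\pm1$ versions of $S$, $\psi(S)$ and $\mathcal D'(Y')$. By the choice of the conditioning event,
$$\mathbb E\langle\sigma,g\rangle\ge m\big((1-2D)\theta+2\eta\big). \tag{9}$$

We attach a weak observation to the reconstruction, a device similar to the side observations of [15]. Let $W_s=\sqrt s\,g+G$, where $G$ is an independent standard Gaussian vector. The I-MMSE identity [16] states that
$$I(W_\lambda;g)=\frac12\int_0^\lambda\mathbb E\,\|g-\mathbb E[g|W_s]\|^2\,ds .$$
In particular, $I(W_\lambda;Y')=I(W_\lambda;g)\le\lambda m/2$. Subtracting the same identity conditioned on $S$ gives
$$I(W_\lambda;S)=\frac12\int_0^\lambda\mathbb E\,\big\|\mathbb E[g|W_s,S]-\mathbb E[g|W_s]\big\|^2ds .$$
Take $\lambda=\eta^2$. By Lemma 3, the left side is at most $\theta^2\lambda m/2+o(m)$. So there is $s\le\eta^2$ for which $g_1=\mathbb E[g|W_s,S]$ and $g_0=\mathbb E[g|W_s]$ satisfy
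$$\mathbb E\,\|g_1-g_0\|^2\le\theta^2m+o(m). \tag{10}$$

We bound the correlations of $\sigma$ with $g_0$ and with $g-g_0$ separately. By Pinsker's inequality,
$$\mathbb E\,\|\mathbb E[\sigma|W_s]\|^2\le2\big(m\log2-H(S|W_s)\big)\le\eta^2m+o(m).$$
Since $\|g_0\|^2\le m$, it follows that
$$\mathbb E\langle\sigma,g_0\rangle\le\eta m+o(m). \tag{11}$$

Next, $\mathrm{KL}(\tilde P\|Q)=o(n)$, Lemma 1(a) and the property of $\psi$ give
$$\mathbb E\,\big\|\mathbb E[\sigma|Y,T]-(1-2D)f\big\|^2=o(m).$$
For $D=0$ the left side is zero. The vector $g-g_0$ is a function of $(Y,T,G)$ with entries in $[-2,2]$, and $f$ is a function of $S$. Therefore
$$\begin{aligned}\mathbb E\langle\sigma,g-g_0\rangle&=(1-2D)\,\mathbb E\langle f,g-g_0\rangle+o(m)\\&=(1-2D)\,\mathbb E\langle f,g_1-g_0\rangle+o(m)\\&\le(1-2D)\theta m+o(m),\end{aligned}$$
where the last step is Cauchy–Schwarz with (10). Adding (11) contradicts (9). ∎

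## V. Proofs of Theorems 1 and 2

This section proves the converses, and Appendix A gives the constructions. Probabilities again refer to the true law $P$.

### A. The Design Point of a Code

**Proposition 1.** In the setting of Definition 1 with $\rho\ne1$, every sequence of codes admits functions $K=\kappa_n(X)$ and numbers $\omega_n\to0$ such that, with probability tending to one,
$$A\le\log n\quad\Longrightarrow\quad N-\omega_n\le K\le A+\omega_n .$$

*Proof.* We may ignore those $n$ for which $\Pr[A\le\log n]<1/n$. For the others, (3) shows that $P$ conditioned on $\{A\le\log n\}$ satisfies the hypothesis of Theorem 3. So there are $\phi$ and $\gamma\to0$ with
$$\Pr[A\le\log n,\ d_H(X,\phi(Y))>\gamma n]\to0 .$$
The probability that $X$ lies in the ball of radius $\gamma n$ about $\phi(Y)$ while this ball has posterior mass below $1/n$ is at most $1/n$. Hence, outside an event of vanishing probability, $A\le\log n$ implies that the ball of radius $2\gamma n$ about $X$ has posterior mass at least $1/n$.

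Define the information density and a local version of it by
$$\imath=\log\frac{B_\delta(Z)}{P_Y(Y)},\qquad \jmath(x,z)=-\log\sum_{u:\,w_H(u)\le2\gamma n}P_X(x+u)\,\frac{B_\delta(z+u)}{B_\delta(z)} .$$
The posterior mass of the ball about $X$ equals $e^{\imath-\jmath(X,Z)}$. Thus $\imath\le\jmath(X,Z)$ always. On $\{A\le\log n\}$, we also have $\jmath(X,Z)\le\imath+\log n$, up to vanishing probability.

Since
$$\log\frac{B_\delta(z+u)}{B_\delta(z)}=L(\delta)\sum_iu_i(2z_i-1),$$
for each codeword $x$ the function $-\jmath(x,\cdot)$ extends to a convex function on $[0,1]^n$. Its gradient is $2L(\delta)$ times an average of vectors $u$, so its squared norm is at most $8L(\delta)^2\gamma n$.

The convex Poincaré inequality [17, Theorem 3.17] bounds the variance of a differentiable convex function of independent $[0,1]$-valued variables by its mean squared gradient norm. Hence $\mathrm{Var}\,\jmath(x,Z)=o(n)$, uniformly in $x$. Define $\kappa_n$ by
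$$\mathbb E\,\jmath(x,Z)=nC(\delta)-v\sqrt n\,\kappa_n(x).$$
Then $\jmath(X,Z)=nC(\delta)-v\sqrt n\,K+o(\sqrt n)$ in probability.

By (4), with probability at least $1-2/n$ we have both $P_Y(Y)\ge2^{-n}/n$ and $P(S|Y)\ge B_D(S+\hat S)/n$. Since also $\imath=\log(2^mP(S|Y))$, these inequalities read
$$mC(D)-v\sqrt n\,A-\log n\ \le\ \imath\ \le\ nC(\delta)-v\sqrt n\,N+\log n .$$
The left inequality gives $K\le A+o(1)$. On $\{A\le\log n\}$, the right inequality gives $K\ge N-o(1)$. ∎

*Proof of the converse in Theorem 1.* Pass to a subsequence on which $(N,K,A)$ converges in law to $(N_*,K_*,A_*)$, allowing infinite values. The variable $N_*$ is standard normal and independent of $K_*$. The measure $\mu$ is the law of $A_*$ restricted to $\mathbb R$. By Proposition 1, almost surely $A_*<\infty$ implies $N_*\le K_*\le A_*$. Therefore
$$\int\frac{d\mu}{\Phi}=\mathbb E\Big[\frac{1}{\Phi(A_*)};\,A_*<\infty\Big]\le\mathbb E\Big[\frac{1}{\Phi(K_*)};\,N_*\le K_*<\infty\Big]=\Pr[K_*\in\mathbb R]\le1. \tag{12}$$
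∎

### B. Reduction to the Broadcast Problem

**Lemma 4.** Let $D$ and $m$ be as in Theorem 4. Let $K$ be a function of $S$ such that $N-K$ converges in law to a real variable $\Delta$. Suppose that, for every $\omega>0$,
$$\Pr\big[-\omega\le N-K\le0,\ \ \Lambda>3\omega v\sqrt n\big]\to0. \tag{13}$$
Then, for all decoders $\mathcal D'$ and all $\eta>0$, the event $\mathcal B=\{\frac1md_H(S,\mathcal D'(Y))\le D*\delta-\eta\}$ satisfies
$$\limsup_{n\to\infty}\Pr[\mathcal B]\le\Pr[\Delta\le0].$$

*Proof.* Let $c$ be given by Theorem 4. Fix $u>0$, and put
$$\omega=\frac{cu}{12L(\delta)},\qquad t=\frac{u+2\omega}{1-2\delta}\sqrt{\frac{\delta(1-\delta)}n}.$$
Define $N'$ and $\mathcal B'$ like $N$ and $\mathcal B$, with $Z'=Z+T$ in place of $Z$.

The difference $w_H(Z')-w_H(Z)$ has mean $nt(1-2\delta)$ and variance at most $nt$. So $N'-N\to u+2\omega$ in probability. Up to vanishing probability, $|N'-K-u|\le\omega$ therefore implies $-4\omega\le N-K\le0$. By (13), it then also implies $\Lambda\le12\omega v\sqrt n\le cnt$. Theorem 4 gives
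$$\Pr[\mathcal B',\ |N'-K-u|\le\omega]\le e^{-cnt}+o(1)\to0 .$$

Because $\delta*t-\delta=O(n^{-1/2})$, the likelihood ratio $B_\delta/B_{\delta*t}$ has bounded second moment under $B_{\delta*t}$. By Cauchy–Schwarz,
$$\Pr[\mathcal B,\ |N-K-u|\le\omega]\to0 .$$
Finitely many of these intervals cover any $[a,b]\subset(0,\infty)$. Hence $\limsup\Pr[\mathcal B]\le\Pr[\Delta\notin(a,b)]$. Let $a\to0$ and $b\to\infty$. ∎

*Proof of Theorem 2(a).* It suffices to treat subsequences on which $(N,K,A)$ converges in law. Equality throughout (12) forces $K_*$ to be finite almost surely. It also forces $A_*=K_*$ almost surely on $\{N_*\le K_*\}$, while $A_*=\infty$ on the complement. Consequently
$$\Pr[N_*\le K_*]=\mu(\mathbb R),\qquad \Pr[N\le K,\ A\ge K+\omega]\to0\quad\text{for every }\omega>0.$$
By (3), the second statement implies (13). Lemma 4 completes the proof. ∎

## VI. Auxiliary Results: The Bit Error Rate of Channel Codes

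The case $D=0$ of Theorem 4 concerns channel codes that achieve the dispersion [18]. One might hope to label the codewords so that a decoding failure corrupts few message bits. We show that no labeling improves on a systematic one.

**Theorem 5.** Let $0<\epsilon<1$, $x=\Phi^{-1}(1-\epsilon)$, and $m\log2=nC(\delta)-vx\sqrt n+o(\sqrt n)$. Suppose that codes for the $\mathrm{BSC}(\delta)$ satisfy $\Pr[\hat S\ne S]\le\epsilon+o(1)$. Then, for all decoders $\mathcal D'$,
$$\liminf_{n\to\infty}\tfrac1m\,\mathbb E\,d_H(S,\mathcal D'(Y))\ge\epsilon\delta .$$
Some systematic codes satisfy the hypothesis and attain equality.

*Proof.* Take $D=0$ and $K=x$. On $\{\hat S=S\}$ we have $\Lambda=v\sqrt n(x-N)+o(\sqrt n)$. By (4) and the central limit theorem, $\Pr[\hat S=S,\,N>x]\to0$. Since $\Pr[N\le x]\to1-\epsilon$, the hypothesis gives $\Pr[\hat S\neq S,\,N\le x]\to0$. Thus (13) holds, and Lemma 4 gives the lower bound.

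For the construction, append $n-m$ independent uniform bits to each message. Let $k$ be the largest radius whose Hamming ball has at most $2^{n-m}/n$ points. Then $k=n\delta+x\sqrt{n\delta(1-\delta)}+o(\sqrt n)$. Decode to the codeword within distance $k$ of $Y$ if there is exactly one, and otherwise output the first $m$ bits of $Y$.

For some codebook, a wrong codeword lies within distance $k$ of $Y$ with probability at most $1/n$. Outside this event, decoding is correct when $w_H(Z)\le k$. When $w_H(Z)>k$, which has probability $\epsilon+o(1)$, the errors are the first $m$ noise bits. Their fraction tends to $\delta$ in probability. ∎

## VII. Discussion: The Remaining Gaps

Theorem 1 implies that, for $\rho\ne1$ and $0<D<1/2$, the optimal expected distortion exceeds $D$ by more than any constant multiple of $n^{-1/2}$, for large $n$. Indeed, (3) and (4) bound the mean of the negative part of $A$. If $\mathbb EA$ were bounded along a subsequence, $A$ would be tight there, and some profile would have mass one, contradicting (1). We have not addressed the exact order of this gap.

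Two cases are not settled by our results. First, for $\rho<1$ the quantized source does not fit into the codeword systematically. The bound of Theorem 2(a) holds, but we have no matching construction. Second, when (1) is strict, a code may spend the difference on layered protection. We have not determined the least distortion on the escaping event in that case.

## Appendix A: The Constructions for Theorems 1 and 2(b)

*One design point.* Fix $x\in\mathbb R$. Up to rounding, define $k$, $M$, $\ell_0$ and $\ell$ by
$$k=n\delta+x\sqrt{n\delta(1-\delta)},\qquad \log M=nC(\delta)-vx\sqrt n-\log^2n,$$
$$L(D)(\ell_0-mD)=vx\sqrt n,\qquad L(D)(\ell-\ell_0)=2\log^2n .$$
Let $\mathrm{vol}(n,k)$ be the fraction of $\{0,1\}^n$ in a ball of radius $k$. For $k\le n/2$ we have $\log\mathrm{vol}(n,k)=-nC(k/n)+O(\log n)$. Taylor expansion gives
$$M\,\mathrm{vol}(n,k)\to0,\qquad M\,\mathrm{vol}(m,\ell_0)\to0,\qquad M\,\mathrm{vol}(m,\ell)\to\infty. \tag{14}$$
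These limits persist if $m$ and $n$ change by $O(\log n)$.

Draw $M$ independent pairs $(c_a,r_a)\in\{0,1\}^n\times\{0,1\}^m$, with $c_a$ uniform. If $\rho>1$, let $r_a$ be the first $m$ bits of $c_a$. If $\rho<1$, let $r_a$ be uniform and independent of $c_a$.

The encoder sends $c_a$ for the first $a$ with $d_H(S,r_a)\le\ell$, and sends $c_1$ if there is none. If exactly one $c_a$ is within distance $k$ of $Y$, the decoder outputs $r_a$. Otherwise it outputs the first $m$ bits of $Y$ when $\rho>1$, and the zero word when $\rho<1$.

By (14), with probability tending to one the encoder finds an index, and that index satisfies $\ell_0<d_H(S,r_a)\le\ell$. Condition on $S$, the index, its pair and the noise. Every other pair is then either unconditioned or conditioned on an event of probability at least $1/2$. So a wrong codeword lies within distance $k$ of $Y$ with probability at most $2M\,\mathrm{vol}(n,k)\to0$. Fix codebooks for which all these exceptional events have vanishing probability.

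Outside them, $w_H(Z)\le k$ implies $A=x+o(1)$. If $w_H(Z)>k$, the decoder uses its default output. For $\rho>1$, this is $r_a$ plus the first $m$ noise bits, whose per-letter distortion tends to $D_f=D*\delta$ in probability. For $\rho<1$, the default distortion tends to $D_f=1/2$.

*Mixtures.* Let $\nu$ be a finitely supported law on $\mathbb R$ with dyadic weights. Use a fixed number of source bits to select $x$ according to $\nu$, and send each of these bits $\lceil\log n\rceil$ times. Apply the code with design point $x$ to the remaining bits and channel uses.

Let $K_*\sim\nu$ be independent of a standard normal $N_*$. Then $(A,\frac1md_H(S,\hat S))$ converges in law to the pair that equals
$$(K_*,D)\ \text{ if }N_*\le K_*,\qquad(+\infty,D_f)\ \text{ otherwise}.$$
This limit law depends continuously on $\nu$, as $\nu$ ranges over laws on $[-\infty,\infty)$. A diagonal argument therefore attains it for every such $\nu$.

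Given $\mu$ satisfying (1), take $\nu(dx)=\mu(dx)/\Phi(x)$ on $\mathbb R$, and put the remaining mass at $-\infty$. The resulting profile is $\mu$. ∎

## Appendix B: Proofs of the Corollaries

*Corollary 1.* Let $x=\Phi^{-1}(1-\epsilon)$. Every subsequential profile satisfies $\mu((-\infty,x])\ge\Phi(x)$. Since $1/\Phi$ is positive and strictly decreasing, (1) forces $\mu$ to be an atom of mass $\Phi(x)$ at $x$, and (1) holds with equality.

By (3) and (4), any decoder has distortion at least $D-o(1)$ with probability tending to one. Theorem 2(a) then bounds its expected distortion below by
$$(1-\epsilon)D+\epsilon(D*\delta)-o(1)=D+\epsilon\delta(1-2D)-o(1).$$
Theorem 2(b) gives equality for $\rho>1$. ∎

*Corollary 2.* By (3), (4) and Appendix A, the maximum of $\Pr[A\le x]$ over codes tends to $\Phi(x)$. Monotonicity makes this convergence uniform in $x$. It therefore suffices to study $\sup_x(\Phi(x)-\Pr[A\le x])$.

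Suppose this supremum tends to $\gamma$ along a subsequence with profile $\mu$. Then $\mu((-\infty,x))\ge\Phi(x)-\gamma$ for all $x$, and
$$1\ge\int\frac{d\mu}\Phi=\int_0^\infty\mu\{\Phi<1/u\}\,du\ge\int_0^\infty\big(\min\{1,1/u\}-\gamma\big)^+du=\log\frac1\gamma .$$
Hence $\gamma\ge1/e$.

Conversely, the measure with distribution function $(\Phi-1/e)^+$ satisfies (1) with equality, and so is a profile. For the corresponding codes, $\Pr[A\le x]$ converges to this continuous function uniformly on compact sets. Monotonicity controls the two tails, so the supremum tends to $1/e$. ∎

## References

[1] Y. Kochman, O. Ordentlich and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," arXiv:1902.07979, 2019.

[2] D. Wang, A. Ingber and Y. Kochman, "The dispersion of joint source-channel coding," in *Proc. Allerton Conf.*, 2011.

[3] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

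[4] M. Gastpar, B. Rimoldi and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] Z. Reznic, M. Feder and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] K. Khezeli and J. Chen, "A source-channel separation theorem with application to the source broadcast problem," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[7] L. Yu, H. Li and W. Li, "Distortion bounds for source broadcast problems," arXiv:1601.05661, 2016.

[8] A. Oufkir and M. Berta, "Channel dichotomies," arXiv:2610.41858, 2026.

[9] M. Peleg, A. Sanderovich and S. Shamai, "On extrinsic information of good codes operating over discrete memoryless channels," arXiv:cs/0504028, 2005.

[10] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263, 2019.

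[11] S. Shamai, S. Verdú and R. Zamir, "Systematic lossy source/channel coding," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[12] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[13] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[14] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[16] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

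[18] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
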